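# Weightless Deep Morphological Networks as Universal Approximators of Location Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Max-Plus-Min (MPM) unit averages a dilation and an erosion that share their weights, but the known proof of its universality uses large weights to undo the sharing. We ask what deep networks of these units can compute when weights, biases and learnable activations are all removed, so that each unit returns the midrange of its inputs. We prove that they approximate exactly the increasing filters that commute with affine changes of gray level, including the median, and that they do so to first order. In every dimension $d\ge3$, the worst-case error at depth $L$ is $\Theta(L^{-1/2}(27/32)^{L/3})$, with absolute constants. Restoring weights and biases improves this to $\Theta(2^{-L})$, so they are worth a factor of about $12.24$ in depth. They can also be eliminated at polynomial cost in size, with a square-root loss in accuracy. When the maximum and minimum are mixed with a general coefficient $\lambda$, we determine which stack filters can be approximated and at what rate. The median can be approximated if and only if $1/3<\lambda<2/3$.

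## 1 Introduction

Mathematical morphology builds filters from dilations and erosions. Its representation theorems express every increasing, translation-invariant filter as a supremum of erosions (Matheron, 1975; Maragos and Schafer, 1987). Flat erosions, whose weights are zero, suffice for the median, while linear filters need weighted ones. Morphological networks learn such representations by alternating the two operations (Luo and Fan, 2021), or by mixing them within a unit, as in the Dilation-Erosion Perceptron (DEP) of Araújo (2011).

Fotopoulos and Maragos (2025) introduced the MPM unit, in which the two operations share their weights, are mixed equally, and are followed by a learnable scaling. They proved that deep MPM networks are first-order universal approximators. Their proof adds a large constant to some weights and subtracts it from others, so that the maximum and the minimum read disjoint groups of inputs. It therefore works by cancelling the sharing. Yet in their experiments, a trained MPM retains 92% accuracy on MNIST after 90% of its weights are set to zero.

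This suggests a question: *what can an MPM network compute if only its wiring is left?* Each unit then returns the midrange, that is, the average of its largest and smallest inputs. One might expect very little. Such a unit cannot return a maximum or a minimum, and it sees only the two values that a median discards first. We show that the only obstructions are monotonicity and the obvious symmetries.

We have not found this question in the literature. Heijmans (1996) constructs self-dual filters using separate suprema and infima. Recent networks for median and rank filters use affine layers (Dutta et al., 2026) or disjunctive normal forms (Marcondes et al., 2026). Our methods are closer to three other lines of work.

- The midrange is the value operator of a game in which a coin decides who moves (Lazarus et al., 1996; Peres et al., 2009). We use this interpretation throughout.
- Once a median is available, interpolation reduces to pairs of points (Baker and Pixley, 1975). Constant-free threshold circuits are similarly governed by $k$-wise intersection conditions (Hirt and Maurer, 2000; Cohen et al., 2013; Kozachinskiy and Podolskii, 2020). These works take majority or threshold gates as given, whereas we must generate them.
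- The fraction $1/3$ arises from three indistinguishable scenarios, as it does in coding with feedback (Berlekamp, 1964).

**Contributions.**

- We characterize the uniform closure of weightless MPM networks, and prove first-order universality within it.
- We determine their worst-case error at every depth to within a factor of $12$, independently of the dimension.
- For every mixing coefficient $\lambda$, we classify the approximable stack filters and find their errors up to constant factors. Nontrivial linear filters require $\lambda=1/2$. This gives an expressivity reason for a choice that Fotopoulos and Maragos motivated by initialization.
- We quantify what morphological weights contribute, in depth and in size.

## 2 Prerequisites

We write $[d]=\{1,\dots,d\}$, $\mathbf 1_A$ for the indicator vector of $A\subseteq[d]$, $\mathbf 1=\mathbf 1_{[d]}$ and $\mathbf e_i=\mathbf 1_{\{i\}}$. Vectors are ordered coordinatewise by $\preceq$. For functions, $\|\cdot\|$ is the supremum norm on $[0,1]^d$.

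**Flat networks.** An MPM unit connected to a nonempty set $A$ of units of the previous layer computes

$$\alpha\Big[\Big(w_0\vee\max_{j\in A}(z_j+w_j)\Big)+\Big(m_0\wedge\min_{j\in A}(z_j+w_j)\Big)\Big].\tag{1}$$

Setting $\alpha=1/2$ and $w_j=0$, and dropping the biases $w_0,m_0$, gives the case $\lambda=1/2$ of

$$\mu_\lambda(z_1,\dots,z_k)=\lambda\max_j z_j+(1-\lambda)\min_j z_j,\qquad 0<\lambda<1.$$

**Definition 1 (Flat network).** Let $\mathcal N_0^\lambda$ consist of the coordinates $x_1,\dots,x_d$. Let $\mathcal N_{L+1}^\lambda$ consist of all $\mu_\lambda(F_1,\dots,F_k)$ with $k\ge1$ and $F_j\in\mathcal N_L^\lambda$. These are the *flat DEP networks*, and for $\lambda=1/2$ the *flat MPM networks*. Set

$$E_L^\lambda(f)=\min_{F\in\mathcal N_L^\lambda}\|F-f\|.$$

We omit the superscript when $\lambda=1/2$.

Each $\mathcal N_L^\lambda$ is finite. A unit with one input passes it on unchanged, and the *size* of a network counts the other units. Trees of two-input units show that $\mathcal N_r$ contains every convex combination of coordinates with coefficients in $2^{-r}\mathbb Z$.

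**Filters.** Every flat network is increasing and satisfies

$$F(a\mathbf x+c\mathbf 1)=aF(\mathbf x)+c\tag{2}$$

for $a\ge0$ and $c\in\mathbb R$. It is therefore $1$-Lipschitz for the maximum norm. When $\lambda=1/2$, identity (2) also holds for $a<0$.

**Definition 2 (Location filter).** The class $\mathcal S_d$ consists of the increasing functions $\mathbb R^d\to\mathbb R$ that satisfy (2) for all $a,c\in\mathbb R$.

The name follows the location axioms of Bickel and Lehmann (1975), although we do not require symmetry in the inputs. Examples include weighted means, medians, symmetrically trimmed means and the Hodges–Lehmann estimator. Every location filter is *self-dual*: $f(\mathbf 1-\mathbf x)=1-f(\mathbf x)$.

A *stack filter* (Wendt et al., 1986) is a function

$$f(\mathbf x)=\max_{A\in\mathcal A}\min_{i\in A}x_i=\min_{B\in\mathcal B}\max_{i\in B}x_i,$$

where the *basis* $\mathcal A$ and the *dual basis* $\mathcal B$ are nonempty antichains of nonempty subsets of $[d]$. Evaluating at $\mathbf 1_A$ shows that every $A\in\mathcal A$ meets every $B\in\mathcal B$.

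## 3 Deep morphological networks without weights

We first treat a general $\lambda$ and find its limitations. We then turn to $\lambda=1/2$, and finally restore the weights. The proofs are in the appendices.

**Flat DEP networks.** Fix a stack filter. Associate a *test* of *rate* $\lambda$ with each set in $\mathcal A$, and a test of rate $1-\lambda$ with each set in $\mathcal B$. Write $A_c$ and $p_c$ for the set and rate of test $c$. A *conflict* is a collection of tests whose sets have empty intersection. Let

$$D(\theta\|p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p},\qquad \theta_p(\rho)=\min\{\theta\in[0,p]:D(\theta\|p)\le\rho\}.$$

**Theorem 1.** *For a stack filter $f$, we have $E_L^\lambda(f)\to0$ if and only if the rates in every conflict sum to more than $1$. If this condition fails, then $E_L^\lambda(f)\ge\min(\lambda,1-\lambda)$ at every depth. If it holds and $f$ is not a coordinate, then*

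$$E_L^\lambda(f)=\Theta\big(L^{-1/2}e^{-\rho L}\big),$$

*with constants depending on $f$ and $\lambda$, where $\rho>0$ is the unique solution of*

$$\min_{\text{conflicts }\mathcal C}\ \sum_{c\in\mathcal C}\theta_{p_c}(\rho)=1.\tag{3}$$

A conflict containing both kinds of tests has at least three members, so its rates automatically sum to more than $1$. The condition thus says that any $\lfloor1/\lambda\rfloor$ or fewer basis sets intersect, and any $\lfloor1/(1-\lambda)\rfloor$ or fewer dual basis sets intersect.

**Corollary 2.** *The median of an odd number $d\ge3$ of inputs can be approximated if and only if $1/3<\lambda<2/3$. In this range, $\rho=D\big(\tfrac13\,\|\min(\lambda,1-\lambda)\big)$. Outside it, the error is at least $1/3$ at every depth.*

The fastest convergence occurs at $\lambda=1/2$. For linear filters, no other value works at all.

**Proposition 3.** *Let $f(\mathbf x)=\sum_i a_ix_i$, with $a_i\ge0$ and $\sum_i a_i=1$. For every $L$ and $i$,*

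$$E_L^\lambda(f)\ge|1-2\lambda|\min(a_i,1-a_i).$$

**Flat MPM networks.** Our main result is a representation theorem with a sharp rate. Set

$$b_L=2^{-L}\binom L{\lfloor L/3\rfloor}=\Theta\Big(L^{-1/2}\big(\tfrac{27}{32}\big)^{L/3}\Big).$$

**Theorem 4.** *The uniform limits of flat MPM networks on $[0,1]^d$ are exactly the location filters. For all $d\ge3$ and $L\ge1$,*

$$\tfrac13\,b_L\ \le\ E_L\big(\operatorname{med}(x_1,x_2,x_3)\big)\ \le\ \sup_{f\in\mathcal S_d}E_L(f)\ \le\ 4\,b_L.$$

In terms of depth, then, no location filter in any dimension is substantially harder than the median of three numbers.

To see the idea, read the network from its output as a game in which the winner of a coin toss chooses the next unit. In our construction, the winner announces an input vector. A player who always announces the true input does so in about half of the rounds. At most two vectors can be announced in more than a third of the rounds. The network therefore only needs to serve two inputs at once, and a linear filter can do that.

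The gradients can be made to converge as well.

**Theorem 5.** *Let $f\in\mathcal S_d$ be continuously differentiable near a compact set $K$. For every $\epsilon>0$, some flat MPM network $F$ satisfies $|F-f|\le\epsilon$ on $K$ and $\|\nabla F-\nabla f\|_\infty\le\epsilon$ almost everywhere on $K$.*

**The contribution of the weights.** Let $E_L^{\mathrm w}(f)$ be the infimum of the error over depth-$L$ networks of units (1) with $\alpha=1/2$, arbitrary weights and optional biases.

**Theorem 6.** *For all $d\ge3$ and $L\ge1$,*

$$\tfrac14\,2^{-L}\ \le\ E_L^{\mathrm w}\big(\operatorname{med}(x_1,x_2,x_3)\big)\ \le\ \sup_{f\in\mathcal S_d}E_L^{\mathrm w}(f)\ \le\ 2^{-L}.$$

Hence, as the required error tends to zero, removing weights and biases multiplies the worst-case depth by

$$\frac1{5/3-\log_23}\approx12.24.$$

These results allow arbitrary width. To compare sizes, consider *circuits* whose sources are $x_1,\dots,x_d,0,1$. Their gates are two-input maxima, minima and fixed convex combinations, together with *shifts* $z\mapsto z+w$. A non-activated DEP network with $S$ connections is such a circuit with $O(S)$ gates, whatever its weights and mixing coefficients. The same is true of a network of max-plus and min-plus perceptrons.

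**Theorem 7.** *Let $f\in\mathcal S_d$ with $d\ge2$. Suppose a circuit with $S\ge1$ gates computes $g$ with $\|g-f\|\le\delta$.*

*(a) If the circuit has no shifts, then for every $\epsilon\in(0,1/2]$ some flat MPM network of size $O(d^2S\log^3(dS/\epsilon))$ approximates $f$ within $\delta+\epsilon$.*

*(b) If shifts are allowed and $0<\delta\le1/4$, then some flat MPM network of size polynomial in $d$, $S$ and $1/\delta$ approximates $f$ within $19\sqrt\delta$.*

*In both cases, every unit has at most three inputs.*

## 4 An explicit network

**Example 1.** Index the nodes by triples $\mathbf n$ of nonnegative integers with sum at most $L$. If the sum equals $L$, let $F_{\mathbf n}=x_i$, where $n_i$ is a smallest entry. Otherwise let

$$F_{\mathbf n}=\mu_{1/2}\big(F_{\mathbf n+\mathbf e_1},F_{\mathbf n+\mathbf e_2},F_{\mathbf n+\mathbf e_3}\big).$$

This network has $\binom{L+2}3$ units, and

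$$\|F_{\mathbf 0}-\operatorname{med}\|\le2^{-L}\sum_{j\le L/3}\binom Lj\le2b_L.\tag{4}$$

For $L=2$ it is the midrange of the three pairwise means, which equals $(\min+2\operatorname{med}+\max)/4$. The table evaluates the bounds at small depths.

| Depth $L$ | 2 | 5 | 8 | 11 |
|---|---|---|---|---|
| Units | 4 | 35 | 120 | 286 |
| Binomial bound in (4) | 1/4 | 3/16 | 37/256 | 29/256 |
| Lower bound at any width | 1/12 | 5/96 | 7/192 | 55/2048 |

## 5 Conclusion

Averaging a maximum and a minimum over the same inputs generates every location filter, with no weights and no learnable activations. For this class, weights save a constant factor in worst-case depth, and equal mixing is necessary.

Our results concern expressivity and make no claim about training. We have not determined the width needed in Theorem 4, whether the square root in Theorem 7(b) is necessary, or the full closure for $\lambda\ne1/2$.

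## Organization of the appendix

Appendix A proves Theorem 1, Corollary 2 and Proposition 3, and verifies Example 1. Appendix B proves Theorems 4 and 5. Appendix C proves Theorems 6 and 7.

## A Results on flat DEP networks

Fix a stack filter $f$. The *defect* of a flat network $F$ at test $c$ is

$$\Delta_c(F)=\begin{cases}1-F(\mathbf 1_{A_c})&\text{if $c$ comes from }\mathcal A,\\ F(\mathbf 1-\mathbf 1_{A_c})&\text{if $c$ comes from }\mathcal B.\end{cases}$$

In both cases, $\Delta_c(x_i)$ is $0$ for $i\in A_c$ and $1$ otherwise, and

$$\Delta_c\big(\mu_\lambda(F_1,\dots,F_k)\big)=p_c\min_j\Delta_c(F_j)+(1-p_c)\max_j\Delta_c(F_j).\tag{5}$$

Write $\beta(n,p)=\binom Lnp^n(1-p)^{L-n}$.

**Lemma A.1.** *Every flat network satisfies $\|F-f\|=\max_c\Delta_c(F)$.*

*Proof.* Each defect is the error at a vertex of the cube. Conversely, let $\mathbf x\in[0,1]^d$ and $t=f(\mathbf x)$. There are $A\in\mathcal A$ and $B\in\mathcal B$ with

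$$t\mathbf 1_A\preceq\mathbf x\preceq t\mathbf 1+(1-t)(\mathbf 1-\mathbf 1_B).$$

Applying $F$ and using (2) gives $|F(\mathbf x)-t|\le\max_c\Delta_c(F)$. ∎

**Lemma A.2.** *Let tests $1,\dots,k$ form a conflict, and let $F\in\mathcal N_L^\lambda$.*

*(a) If $\sum_sp_s\le1$, then $\sum_s\Delta_s(F)\ge1$.*

*(b) If $n_1,\dots,n_k$ are nonnegative integers with sum at most $L$, then $\sum_s\Delta_s(F)/\beta(n_s,p_s)\ge1$.*

*Proof.* Write $F$ as a tree of depth $L$.

(a) The claim holds for coordinates, since no index lies in every $A_s$. Choose $q_s\ge p_s$ with $\sum_sq_s=1$. Let $F_s$ be a child of $F$ that minimizes $\Delta_s$. By (5), $\Delta_s(F)\ge\sum_rq_r\Delta_s(F_r)$. Sum over $s$ and use induction on the depth.

(b) A word $W\in\{0,\dots,k\}^L$ determines a path from the root: a letter $s\ge1$ selects a fixed child minimizing $\Delta_s$, and the letter $0$ selects the first child. Let $i(W)$ be the input reached. Choose $W$ uniformly among the words with exactly $n_s$ occurrences of each $s\ge1$. Since the tests conflict,

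$$\sum_s\Pr[i(W)\notin A_s]\ge1.\tag{6}$$

Fix $s$. Let $V$ be a uniformly random arrangement of the $L-n_s$ other letters of such a word, followed by infinitely many zeros. Generate a word $W'$ by tossing $L$ independent coins with heads probability $p_s$. A head writes $s$, and a tail writes the next unused letter of $V$.

Given $V$ and the earlier tosses, the next child minimizes $\Delta_s$ with probability at least $p_s$. By (5), the expected defect does not increase along the path. Moreover, conditioned on exactly $n_s$ heads, $W'$ has the law of $W$. Hence

$$\Delta_s(F)\ge\Pr[i(W')\notin A_s]\ge\beta(n_s,p_s)\Pr[i(W)\notin A_s].$$

Combining this with (6) proves the claim. ∎

**Proof of Theorem 1.** If a conflict of $k$ tests has total rate at most $1$, the two lemmas give $E_L^\lambda(f)\ge1/k\ge\min(\lambda,1-\lambda)$. If there is no conflict, all the sets contain some index $i$, and $f=x_i$.

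Assume now that conflicts exist and that each has total rate above $1$. The left side of (3) is continuous, exceeds $1$ at $\rho=0$, decreases strictly while positive, and eventually vanishes. So (3) has a unique solution $\rho>0$. Put $\theta_c=\theta_{p_c}(\rho)<p_c$ and $n_c=\lfloor\theta_cL\rfloor$. If $\theta_c>0$, then $D(\theta_c\|p_c)=\rho$, and Stirling's formula gives

$$\beta(n_c,p_c)=\Theta(L^{-1/2}e^{-\rho L}).\tag{7}$$

If $\theta_c=0$, then $\beta(0,p_c)=e^{-LD(0\|p_c)}\ge e^{-\rho L}$.

*Lower bound.* A conflict attaining the minimum in (3) has $\sum_cn_c\le L$. Apply Lemma A.2(b).

*Upper bound.* Use the tests as an alphabet. In a word $u$ of length $L$, call $c$ *confirmed* if $\theta_c=0$ or if $c$ occurs more than $\theta_cL$ times. The numbers $\theta_c$ of the confirmed tests sum to less than $1$. By (3), these tests do not conflict, so some index $i$ belongs to all their sets. Put $F_u=x_i$. For shorter words, let $F_u$ be $\mu_\lambda$ applied to all the networks $F_{uc}$.

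Fix a test $c$, and grow a word from the empty word $\varnothing$ using coins with heads probability $p_c$. A head appends $c$, and a tail appends a letter that maximizes $\Delta_c$. By (5), the expected defect does not decrease. The final defect is zero whenever $c$ is confirmed. Thus $\Delta_c(F_\varnothing)=0$ if $\theta_c=0$, and otherwise

$$\Delta_c(F_\varnothing)\le\sum_{j\le n_c}\beta(j,p_c).$$

For $1\le j\le n_c$,

$$\frac{\beta(j-1,p_c)}{\beta(j,p_c)}\le\frac{\theta_c(1-p_c)}{(1-\theta_c)p_c}<1.$$

The sum is therefore $O(\beta(n_c,p_c))$. Lemma A.1 and (7) finish the proof. ∎

**Proof of Corollary 2.** Let $d=2r+1$ and $p=\min(\lambda,1-\lambda)$. Both bases consist of all sets of size $r+1$. Any two such sets meet, so every conflict has at least three tests. Since $3r\ge d$, there is a conflict of three tests of rate $p$.

The condition of Theorem 1 is therefore $3p>1$. When it fails, Lemma A.2(a) gives an error of at least $1/3$. When it holds, note that $D(\theta\|p)\le D(\theta\|1-p)$ for $\theta\le p$, so $\theta_p\le\theta_{1-p}$. Equation (3) then reads $3\theta_p(\rho)=1$. ∎

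**Proof of Proposition 3.** Replacing $F(\mathbf x)$ by $1-F(\mathbf 1-\mathbf x)$ exchanges $\lambda$ and $1-\lambda$ and preserves the distance to $f$. So assume $\lambda\le1/2$. On pairs we then have $\mu_\lambda=\min(\ell_1,\ell_2)$, where

$$\ell_1(u,v)=\lambda u+(1-\lambda)v,\qquad \ell_2(u,v)=(1-\lambda)u+\lambda v.$$

We show by induction that $u=F(\mathbf e_i)$ and $v=F(\mathbf 1-\mathbf e_i)$ satisfy $\mu_\lambda(u,v)\le\lambda$. Coordinates give equality. For a unit, let $u^\pm$ and $v^\pm$ be the largest and smallest of these values over its children. By induction and monotonicity, $\mu_\lambda\le\lambda$ at both $(u^+,v^-)$ and $(u^-,v^+)$.

If the same $\ell_j$ is at most $\lambda$ at both points, then it is at most $\lambda$ at their midpoint, which dominates $(u,v)$. Otherwise $\ell_1\le\lambda$ at one point and $\ell_2\le\lambda$ at the other. Adding gives $u'+v'\le2\lambda$, where $u'$ mixes $u^+$ and $u^-$ with coefficients $\lambda,1-\lambda$ in some order, and likewise for $v'$. Since $u'\ge u$ and $v'\ge v$, we obtain $\mu_\lambda(u,v)\le(u+v)/2\le\lambda$.

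For $f$ itself, the same expression equals $\lambda+(1-2\lambda)\min(a_i,1-a_i)$. The result follows because $\mu_\lambda$ is $1$-Lipschitz. ∎

**Verification of Example 1.** Fix a test with set $[3]\setminus\{i\}$. Walk from $\mathbf 0$ using fair coins, increasing $n_i$ at each head and moving to a child of largest defect at each tail. By (5), the defect of $F_{\mathbf 0}$ is at most the probability of ending at $x_i$. This requires at most $m=\lfloor L/3\rfloor$ heads, which proves the first inequality of (4). The second holds because $\binom L{j-1}\le\frac12\binom Lj$ for $1\le j\le m$. ∎

## B Flat MPM networks are universal approximators of location filters

**Lemma B.1.** *Let $f\in\mathcal S_d$, $\mathbf x,\mathbf y\in[0,1]^d$ and $r\ge0$. Some $P\in\mathcal N_r$ satisfies $P(\mathbf x)\ge f(\mathbf x)$ and $P(\mathbf y)\ge f(\mathbf y)-2^{-r}$.*

*Proof.* If $a\mathbf x+b\mathbf y\preceq c\mathbf 1$ for real $a,b,c$, then

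$$af(\mathbf x)=f(a\mathbf x)\le f(c\mathbf 1-b\mathbf y)=c-bf(\mathbf y).$$

Hence $(f(\mathbf x),f(\mathbf y))$ lies in the convex hull of the planar points $(x_i,y_i)$. Move it in direction $(1,1)$ as far as this polygon allows. It ends on a segment between two of the points, possibly equal. This gives $i,j$ and $\theta\in[0,1]$ with

$$\theta x_i+(1-\theta)x_j\ge f(\mathbf x),\qquad \theta y_i+(1-\theta)y_j\ge f(\mathbf y).$$

We may assume $x_i\ge x_j$. Round $\theta$ up to a multiple of $2^{-r}$. The first left side does not decrease, and the second changes by at most $2^{-r}$. ∎

**Proof of Theorem 4.** Let $m=\lfloor L/3\rfloor$. The lower bound is Lemma A.2(b) for the sets $\{1,2\},\{1,3\},\{2,3\}$, with $n_1=n_2=n_3=m$. For the upper bound, fix $f\in\mathcal S_d$, with any $d\ge1$, and set $n=m+1$. Then $n\le L<3n$.

*Construction.* Use a finite set $X\subset[0,1]^d$ as an alphabet. A letter becomes *confirmed* at its $n$-th occurrence. Extend words until they have two confirmed letters or length $L$, and call the resulting words *final*. For a final word $u$, define $F_u\in\mathcal N_{L-|u|}$ as follows.

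- If $\mathbf x$ was confirmed first and $\mathbf y$ second, use Lemma B.1 with $r=L-|u|$.
- If only $\mathbf x$ is confirmed, use a coordinate at which $\mathbf x$ is largest. Then $F_u(\mathbf x)\ge f(\mathbf x)$.
- If no letter is confirmed, use the first coordinate.

For a proper prefix $u$ of a final word, let $F_u$ be the midrange of the networks $F_{u\mathbf y}$ over $\mathbf y\in X$. Then $F_\varnothing\in\mathcal N_L$.

*Analysis.* Fix $\mathbf x\in X$ and toss $L$ fair coins. Starting from the empty word, append $\mathbf x$ at each head. At each tail, append a letter $\mathbf y$ minimizing $F_{u\mathbf y}(\mathbf x)$. Stop at a final word $U$. The definition of the midrange gives $F_\varnothing(\mathbf x)\ge\mathbb E[F_U(\mathbf x)]$.

Let $T$ be the index of the $n$-th head among all $L$ tosses, or $\infty$ if there is none. The shortfall $f(\mathbf x)-F_U(\mathbf x)$ is always at most $1$.

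Suppose $T\le L$. We claim that $\mathbf x$ is confirmed in $U$, no later than step $T$. This is clear if $|U|\ge T$. If $|U|<T$, then $U$ has two confirmed letters. They cannot both differ from $\mathbf x$, because only $T-n<2n$ tails precede step $T$.

If $\mathbf x$ is the first or only confirmed letter, the shortfall is at most $0$. If it is the second, then $|U|\le T$, and the shortfall is at most $2^{|U|-L}\le2^{T-L}$. Therefore

$$f(\mathbf x)-F_\varnothing(\mathbf x)\le\Pr[T=\infty]+\sum_{t=n}^L\binom{t-1}{n-1}2^{-t}\,2^{t-L}=2^{-L}\sum_{j\le m}\binom Lj+2^{-L}\binom L{m+1}.$$

The first term is at most $2b_L$ by (4). The second equals $\frac{L-m}{m+1}b_L\le2b_L$.

*Passing to the whole cube.* Suppose every $F\in\mathcal N_L$ had a point at which $F<f-4b_L$. Since $\mathcal N_L$ is finite, choosing one such point for each $F$ would give a finite set $X$ contradicting the analysis. Thus some $F\in\mathcal N_L$ satisfies $F\ge f-4b_L$ on the cube. Applying this at $\mathbf 1-\mathbf x$ and using self-duality gives $F\le f+4b_L$.

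Conversely, a sequence of flat MPM networks that converges on the cube converges everywhere by (2). Its limit is increasing and satisfies (2) for all $a,c$, so it lies in $\mathcal S_d$. ∎

To prove Theorem 5, we smooth a uniform approximation by averaging it over small linear changes of the input, which the network can itself compute.

**Proof of Theorem 5.** If $K$ contains a vector $c\mathbf 1$, differentiating $f(c\mathbf 1+t\mathbf x)=c+tf(\mathbf x)$ at $t=0$ shows that $f$ is a weighted mean. Dyadic approximation of its coefficients then suffices.

Otherwise, there is $\kappa>0$ such that $\max_ix_i-\min_ix_i\ge2\kappa$ on $K$. Let $\eta<1/(2d)$ be a small power of $1/2$. Constants in $O(\cdot)$ will depend only on $d$ and $K$. For $t=(t_{ij})_{i\ne j}$ with entries in $[0,\eta]$, define

$$(M_t\mathbf x)_i=x_i+\sum_{j\ne i}t_{ij}(x_j-x_i).$$

The matrix $M_t=I+O(\eta)$ is stochastic, and it is invertible by diagonal dominance.

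By Theorem 4 and (2), some flat MPM network $G$ is within $\eta^2$ of $f$ on a cube $[-R,R]^d\supseteq K$. Since $G$ has finitely many linear pieces, there is a bound $P$ on its number of breakpoints along any line. Choose a power of two $N\ge\max(1,P/\eta)$. Let $F$ be the average of $G\circ M_t$ over all $t$ with entries in $\{0,\eta/N,\dots,(N-1)\eta/N\}$. All coefficients are dyadic, so $F$ is a flat MPM network. Also $|F-f|=O(\eta)$ on $K$.

For almost every $\mathbf x\in K$, the function $G$ is differentiable at all these finitely many points $M_t\mathbf x$. Its partial derivatives lie in $[0,1]$, so

$$\partial_iF(\mathbf x)=\operatorname{avg}_t\,(\partial_iG)(M_t\mathbf x)+O(\eta).$$

Choose $j$ with $|x_j-x_i|\ge\kappa$, and fix all entries of $t$ except $t_{ij}$. As $t_{ij}$ runs over $[0,\eta]$, the point $M_t\mathbf x$ traces a segment parallel to $\mathbf e_i$ of length at least $\kappa\eta$. The grid divides this segment into $N$ equal parts. On all but at most $P$ of them, the difference quotient of $G$ equals $\partial_iG$ at the initial endpoint.

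The average over $t_{ij}$ is therefore within $P/N\le\eta$ of the difference quotient of $G$ over the whole segment. That quotient is within $2\eta/\kappa$ of the corresponding quotient of $f$. For small $\eta$, the mean value theorem identifies the latter with $\partial_if$ at a point within $O(\eta)$ of $\mathbf x$. Average over the remaining entries and let $\eta\to0$, using the uniform continuity of $\nabla f$ near $K$. ∎

## C On the contribution of the weights

**Proof of Theorem 6.** *Lower bound.* Set

$$J(F)=2+2F(\mathbf e_3)-F(\mathbf e_1+\mathbf e_3)-F(\mathbf e_2+\mathbf e_3).$$

This affine functional is nonnegative on $1$-Lipschitz functions and is unchanged by adding a constant. It is at least $1$ on coordinates and constants. Moreover, $J(\min_jF_j)\ge J(F_k)$ whenever $F_k$ attains the minimum at $\mathbf e_3$.

Each unit averages a $1$-Lipschitz maximum with such a minimum. By induction, $J(F)\ge2^{-L}$ at depth $L$. Since $J(\operatorname{med})=0$, we get $4\|F-\operatorname{med}\|\ge2^{-L}$.

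*Upper bound.* We use the separation device of Fotopoulos and Maragos (2025). Add a large constant to the weights of one group of inputs, and subtract it from those of a disjoint group. On a bounded domain, the unit then averages a dilation of the first group and an erosion of the second. A bias can replace either group.

Let $\mathbf r$ range over a finite $\eta$-net of the cube in the maximum norm, and put

$$\underline f_{\mathbf r}(\mathbf x)=f(\mathbf r)+\min_i(x_i-r_i),\qquad \overline f_{\mathbf r}(\mathbf x)=f(\mathbf r)+\max_i(x_i-r_i).$$

Monotonicity and (2) give

$$f-2\eta\le\max_{\mathbf r}\underline f_{\mathbf r}\le f\le\min_{\mathbf r}\overline f_{\mathbf r}\le f+2\eta.$$

Pass the inputs through the layers. Starting from $G^{(0)}_{\mathbf r}=H^{(0)}_{\mathbf r}=1/2$, supplied by biases, compute

$$G^{(t+1)}_{\mathbf r}=\tfrac12\big(G^{(t)}_{\mathbf r}+\underline f_{\mathbf r}\big),\qquad H^{(t+1)}_{\mathbf r}=\tfrac12\big(\overline f_{\mathbf r}+H^{(t)}_{\mathbf r}\big).$$

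Each update takes one unit, as does the output $\frac12(\max_{\mathbf r}G^{(L-1)}_{\mathbf r}+\min_{\mathbf r}H^{(L-1)}_{\mathbf r})$. This output is within $\eta$ of $(1-2^{1-L})f+2^{-L}$, hence within $2^{-L}+\eta$ of $f$. Let $\eta\to0$. ∎

The next proof first makes the circuit self-dual. This step is a real-valued counterpart of the conversion of monotone circuits into constant-free majority circuits (Kozachinskiy and Podolskii, 2020).

**Proof of Theorem 7(a).** For $i<j$, obtain $G_{ij}$ from the circuit by the replacements

$$\max(a,b)\to\operatorname{med}(a,b,x_i),\qquad\min(a,b)\to\operatorname{med}(a,b,x_j),\qquad1\to x_i,\qquad0\to x_j.$$

Let $\mathbf x\in[0,1]^d$. All gate values lie in $[0,1]$, where $\operatorname{med}(a,b,1)=\max(a,b)$ and $\operatorname{med}(a,b,z)\ge\min(a,b)$. Hence $x_i=1$ implies $G_{ij}(\mathbf x)\ge g(\mathbf x)$.

Exchanging maxima with minima and $0$ with $1$ gives a circuit for $1-g(\mathbf 1-\mathbf x)$. In the same way, $x_j=1$ implies $G_{ij}(\mathbf x)\ge1-g(\mathbf 1-\mathbf x)$. Since $f$ is self-dual, in either case $G_{ij}(\mathbf x)\ge f(\mathbf x)-\delta$.

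Define $\Phi_{i,i+1}=G_{i,i+1}$ and, for $j\ge i+2$,

$$\Phi_{ij}=\operatorname{med}(\Phi_{i,j-1},\Phi_{i+1,j},G_{ij}).$$

Each index in $\{i,\dots,j\}$ lies in two of the sets $\{i,\dots,j-1\}$, $\{i+1,\dots,j\}$ and $\{i,j\}$. By induction, $\Phi_{ij}(\mathbf x)\ge f(\mathbf x)-\delta$ whenever one of $x_i,\dots,x_j$ equals $1$.

The function $\Phi_{1d}$ is built from coordinates by medians and convex combinations, so it lies in $\mathcal S_d$. Translation along $\mathbf 1$ extends the inequality to the whole cube. Self-duality then gives $\|\Phi_{1d}-f\|\le\delta$.

This circuit has at most $d^2S$ gates. Approximate each within $\eta=\epsilon/(d^2S)$ on inputs in $[0,1]$. A median takes $O(\log^3(1/\eta))$ units by Example 1. A convex combination takes $O(\log(1/\eta))$ units, one for each binary digit of its coefficient. All values stay in $[0,1]$ and all gates are $1$-Lipschitz, so the added error is at most $\epsilon$. ∎

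To remove shifts, we run the circuit repeatedly and record the accumulated shift in the wiring.

**Proof of Theorem 7(b).** *Normalization.* Subtract from every node its value at $\mathbf x=\mathbf 0$. On the cube, all nodes now take values in $[0,1]$. The constants become a source $x_0=0$, and the separate shift gates disappear. The remaining gates are convex combinations, $\max(a,b-w)$ and $\min(a,b+w)$, with $w\ge0$.

We may cap each $w$ at $1$ without changing any value on the cube. Then round it down to a multiple of $h=\delta/S$. This changes the output by at most $\delta$. Since $|g(\mathbf 0)|\le\delta$, the resulting function $\tilde g$ satisfies $\|\tilde g-f\|\le3\delta$.

*Moving the shifts to the sources.* Make a copy of each node for every possible total shift $W\in h\mathbb Z\cap[-S,S]$ along a path from the output to that node. Connect each copy to the corresponding copies of its inputs. This gives a polynomial-size circuit $\Gamma$ without shifts or constants, whose sources are pairs $(i,W)$.

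Write $\Gamma[\phi]$ for its value when source $(i,W)$ receives $\phi(i,W)$. Then $\Gamma$ is increasing, satisfies (2) for $a\ge0$, and has $\Gamma[x_i+W]=\tilde g(\mathbf x)$. Put $\gamma=\sqrt\delta$. For $1\le a\le4/\gamma$ and $\mathbf x\in[0,1]^d$, homogeneity of $f$ gives

$$\big|\Gamma[x_i+aW]-f(\mathbf x)\big|=a\,\big|\tilde g(\mathbf x/a)-f(\mathbf x/a)\big|\le12\gamma.\tag{8}$$

*Iteration.* Let $\sigma=\gamma^3/(2S^2)$. For $s\in\sigma h\mathbb Z$, put $V_t(s)=0$ if $s<-\gamma$ and $V_t(s)=1$ if $s>\gamma$. For $|s|\le\gamma$, put $V_0(s)=0$ and

$$V_{t+1}(s)=\Gamma\big[\sigma x_i+(1-\sigma)V_t(s+\sigma W)\big].$$

With $T=\lceil\sigma^{-1}\ln(1/\gamma)\rceil$, the function $V_T(0)$ is computed by a circuit without shifts, of size polynomial in $d$, $S$ and $1/\delta$.

Fix $\mathbf x\in[0,1]^d$ and let $\psi(s)=2(s-2\gamma)-\min(s,0)^2/\gamma^2$. We claim that, for grid points with $|s|\le2\gamma$,

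$$V_t(s)\ge f(\mathbf x)+\psi(s)-13\gamma-(1-\sigma)^t.\tag{9}$$

On this interval $\psi\le0$, and $\psi(s)\le-1$ for $s<-\gamma$. So (9) holds when $t=0$ or $|s|>\gamma$.

For the inductive step, let $|s|\le\gamma$. Then $|s+\sigma W|\le2\gamma$. Since $\psi'$ is $2/\gamma^2$-Lipschitz and $\sigma^2S^2/\gamma^2\le\sigma\gamma$,

$$\psi(s+\sigma W)\ge\psi(s)+\sigma\psi'(s)W-\sigma\gamma.$$

The number $a=(1-\sigma)\psi'(s)$ lies in $[1,4/\gamma]$. By the inductive hypothesis and the properties of $\Gamma$,

$$V_{t+1}(s)\ge(1-\sigma)\big(f(\mathbf x)+\psi(s)-13\gamma-(1-\sigma)^t\big)-\sigma\gamma+\sigma\,\Gamma[x_i+aW].$$

Inequality (8) and $\psi(s)\le0$ now give (9) at time $t+1$.

Since $\psi(0)=-4\gamma$ and $(1-\sigma)^T\le\gamma$, we obtain $V_T(0)\ge f(\mathbf x)-18\gamma$. The symmetric induction proves

$$V_t(s)\le f(\mathbf x)-\psi(-s)+13\gamma+(1-\sigma)^t,$$

and hence $V_T(0)\le f(\mathbf x)+18\gamma$. Apply part (a) to this circuit with $\epsilon=\gamma$. ∎
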